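# The number of integer labels needed to find an equilibrium of a stable economy using finitely many rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz excess demand functions on the $n$-dimensional unit simplex that satisfy the weak axiom of revealed preference at an equilibrium. A deterministic algorithm tries price vectors until it is told that excess demand has norm at most $\varepsilon$. Otherwise it learns only which of a fixed finite set of rays has the largest inner product with excess demand. Examples are the labelling rules of Scarf and Sperner, with $n+1$ rays, and the rule of Joosten and Talman, with $n(n+1)$ rays. For fixed $n\ge3$ and any fixed positively spanning set of rays, we give an algorithm that needs $(1/\varepsilon)^{\lfloor (n-1)/2\rfloor+o(1)}$ trials. For $n\neq5$ we prove that this exponent is optimal, so that it does not depend on the number of rays. For $n=5$ we show only that it lies between 1 and 2.

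*Key words:* Integer labelling, number of rays, weak axiom, query complexity, Sperner's lemma.

## 1 Introduction

Let $S^n=\{p\in\mathbb R^{n+1}_+\mid \sum_jp_j=1\}$ be the set of prices of an economy with $n+1$ goods. An excess demand function $z:S^n\to\mathbb R^{n+1}$ satisfies Walras' law, $p\cdot z(p)=0$, and the desirability condition that $z_j(p)\ge0$ if $p_j=0$. We call $z$ *stable* if it has a zero point $p^*$ such that
$$p^*\cdot z(p)\ge0\quad\text{for all }p\in S^n. \tag{1}$$
This is the weak axiom of revealed preference at the equilibrium. Arrow, Block and Hurwicz (1959) derived its strict form from gross substitutability and used it to prove convergence of tâtonnement.

Simplicial algorithms, which go back to Scarf (1967), are classified by the number of rays along which they can leave a starting point. Van der Laan and Talman (1979) use $n+1$ rays, and Doup, van der Laan and Talman (1987) use $2^{n+1}-2$. Joosten and Talman (1993) looked for an algorithm in between. They obtained $n(n+1)$ rays by raising the price of the scarcest good and lowering that of the most abundant one. Each set of rays defines an integer labelling, in which a price vector is labelled by the ray that its excess demand selects. For the $n(n+1)$ rays, these labels give the covering to which Joosten and Talman apply their intersection theorem.

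We ask how fast an equilibrium can be found from such labels, and whether more rays make it faster. Two benchmarks are known. For Lipschitz maps of an $n$-cube without further assumptions, an approximate fixed point takes of the order of $(1/\varepsilon)^{n-1}$ evaluations, see Hirsch, Papadimitriou and Vavasis (1989) and Chen and Deng (2008). Under (1), also known as the Minty condition, a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ suffices if the whole vector $z(p)$ is observed, see Anagnostides, Farina, Sandholm and Zhang (2025).

Coarse information has mainly been studied for optimization problems. Magnússon et al. (2018) prove convergence of gradient methods restricted to a positively spanning set of directions. Basu, Kerger and Molinaro (2025) consider binary questions chosen by the algorithm, and Anikin et al. (2026) consider signs of the gradient. For integer labels under (1), we know of no earlier improvement on the exponent $n-1$ and of no lower bound that is a power of $1/\varepsilon$.

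We prove that, for deterministic algorithms and fixed $n\ge3$ with $n\ne5$, the exponent is $\lfloor(n-1)/2\rfloor$ for every fixed ray system. Stability therefore reduces the work to about its square root, and $n+1$ rays already achieve this. No finite set of rays comes close to the logarithmic bound for vector labels. The lower bound concerns integer labels only. It does not apply to versions of the ray algorithms that pivot on the vectors $z(p)$.

A heuristic explanation of the exponent is as follows. Suppose the remaining candidates for $p^*$ form a $j$-dimensional set. Trying them all costs $(1/\varepsilon)^j$. To learn in which direction to move along the set, one must solve $n-j$ equations across it, which costs $(1/\varepsilon)^{n-j-1}$. The worst $j$ balances the two costs.

Section 2 states the result. Section 3 proves a counting lemma of Sperner type, and Section 4 builds the algorithm on it. Section 5 constructs a map whose zero set evades the trials, and Section 6 turns this map into an economy.

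## 2 Preliminaries

Let $e$ be the vector of ones, $e(i)$ the $i$-th unit vector and $e(J)=\sum_{i\in J}e(i)$. Put $E=\{x\mid e\cdot x=0\}$ and $H=\{x\mid e\cdot x=1\}$, and let $\bar p$ be the barycentre of $S^n$. Norms are Euclidean unless stated otherwise. Let $\mathcal Z$ be the set of stable excess demand functions with Lipschitz constant at most 1.

**Definition 2.1** A *ray system* consists of vectors $u_1,\dots,u_N\in E$ whose convex hull contains $0$ in its interior relative to $E$. The *label* of $p$ is the smallest $i$ that maximizes $u_i\cdot z(p)$.

The rays $e(i)-\bar p$ give Scarf's rule and their negatives give Sperner's rule. The rays $e(i)-e(j)$, $i\neq j$, give the rule of Joosten and Talman. The $2^{n+1}-2$ rays $e(J)-|J|\bar p$, with $J$ proper and nonempty, report the goods whose excess demand is above average. After a common rescaling we assume $\|u_i\|\le1$.

**Definition 2.2** A *trial* at $p\in S^n$ ends the search if $\|z(p)\|\le\varepsilon$, and otherwise returns the label of $p$. The number $Q(\varepsilon)$ is the least number of trials within which some deterministic algorithm ends for every $z\in\mathcal Z$.

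**Theorem 2.1** *Fix $n\ge3$ and a ray system, and let $d=\lfloor(n-1)/2\rfloor$. As $\varepsilon\to0$,*

*a) $Q(\varepsilon)\le(1/\varepsilon)^{d+o(1)}$;*

*b) $Q(\varepsilon)\ge(1/\varepsilon)^{d-o(1)}$ if $n\ne5$, and $Q(\varepsilon)\ge(1/\varepsilon)^{1-o(1)}$ if $n=5$.*

*Part b) holds already for functions that satisfy (1) strictly at all $p\neq p^*$.*

We need two simple facts. By Walras' law, $\min_jz_j\le0\le\max_jz_j$, so $\|z\|$ is comparable to the norm of its projection on $E$. Hence there is a $\gamma\in(0,1]$, depending only on the rays, with
$$\max_i u_i\cdot z(p)\ge\gamma\|z(p)\|. \tag{2}$$

Next, write $x\in H$ as $x^+-x^-$ and extend $z$ by $z(x)=z(x^+/(e\cdot x^+))$. The extension is Lipschitz, and its label at $x$ costs one trial. Since $x^+\cdot z(x)=0$ and $x^-\cdot z(x)\ge0$, we have
$$(p^*-x)\cdot z(x)\ge0\quad\text{for all }x\in H. \tag{3}$$

## 3 The counting lemma

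Fix integers $t\ge1$, $N\ge t+2$ and $K>t$. For $x\in\mathbb R^N$ put $\deg x=\sum_ix_i$. Let $\mathcal C$ be the collection of cubes $[x,J]=x+[0,1]^J$, with $x\in\mathbb Z^N$ and $|J|\le t$, that lie in the bounded set
$$\{\xi\in\mathbb R^N\mid \xi_i\le K\text{ for all }i,\quad K-t-1\le\deg\xi\le K-1\}.$$
Chains are taken modulo 2. The boundary of a set of labels $T\subset\{1,\dots,N\}$ is $\partial T=\sum_{i\in T}(T\setminus\{i\})$.

**Definition 3.1** A *chain labelling* $\lambda$ assigns to every vertex of $\mathcal C$ one label, and to every $q$-dimensional cube a sum of sets of $q+1$ labels, such that $\partial\lambda=\lambda\partial$. A vector $y\in\mathbb Z^N_+$ of degree $K$ is *blocked* if some set $T$ occurs in some $\lambda[x,J]$ with $x_i\ge y_i$ for all $i\notin T$. Otherwise $y$ is *free*.

**Lemma 3.1** *Every chain labelling leaves at most $\binom{K+N-t-2}{N-t-2}$ vectors free.*

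The proof combines the labelling with the standard comparison of Koszul and Čech complexes. For the algebra see Eisenbud (1995, Chapters 3 and 17).

**Proof.** Let $\mathbb F$ be an infinite field of characteristic 2, let $R=\mathbb F[X_1,\dots,X_N]$, and let $I$ be the ideal generated by the monomials $X^y$ with $y$ free. For nonempty $T$, let $R_T$ and $I_T$ be obtained by inverting the $X_i$, $i\in T$. The ideal $I_T$ is spanned by the monomials $X^x$ for which some free $y$ has $x_i\ge y_i$ for all $i\notin T$.

Choose independent linear forms $\ell_0,\dots,\ell_t$ such that $\ell_a$ lies in no associated prime of $R/(I,\ell_0,\dots,\ell_{a-1})$ other than $(X_1,\dots,X_N)$. Each choice has to avoid only finitely many proper subspaces. Then $\ell_a$ is a nonzerodivisor on $R_T/(I_T,\ell_0,\dots,\ell_{a-1})$. Hence the Koszul complex of these forms on $R_T/I_T$ is exact in positive degrees.

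Write $A^k=\bigwedge^k\mathbb F^{t+1}$. The Koszul differential is $\kappa=\sum_iX_i\iota_i$, where $\iota_i:A^k\to A^{k-1}$ is contraction with the vector of coefficients of $X_i$ in $\ell_0,\dots,\ell_t$. The $\iota_i$ commute and have square zero. Put $\iota_J=\prod_{i\in J}\iota_i$.

The stated bound is the dimension of the part of degree $K$ of $R/(\ell_0,\dots,\ell_t)$. It therefore suffices to show that a form $f\in I$ of degree $K$ is zero if $f=\kappa F$ for some $F\in R\otimes A^1$ of degree $K-1$.

A $q$-cochain $c$ assigns an element $c(T)\in R_T\otimes A^k$ to each set $T$ of $q+1$ labels, and $\delta c(T)=c(\partial T)$. Let $\delta c^{-1}$ denote the 0-cochain with constant value $F$. Then $\kappa\delta c^{-1}\equiv0$ modulo $I$. Exactness gives successively, for $q=0,\dots,t$, a $q$-cochain $c^q$ with $k=q+2$, homogeneous of degree $K-q-2$, such that
$$\kappa c^q\equiv\delta c^{q-1}\pmod I. \tag{4}$$
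The induction continues because $\kappa\delta c^q=\delta\kappa c^q\equiv0$. Since $A^{t+2}=0$, we have $c^t=0$.

Let $c_x(T)$ be the coefficient of $X^x$ in $c(T)$. For a $q$-cochain $c$ define
$$\Theta c=\sum_{[x,J]\in\mathcal C,\ |J|=q}X^{x+e(J)}\,\iota_J\,c_x(\lambda[x,J]).$$
We read this in the $R$-module of Laurent polynomials modulo all monomials having an exponent above $K$. By the definition of a free vector, $\Theta c=0$ whenever $c\equiv0$ modulo $I$. Since every vertex has one label, $\Theta\delta c^{-1}=F$.

For $0\le q<t$, expand $\Theta\delta c^q$ using $\partial\lambda=\lambda\partial$ and
$$\partial[x,J]=\sum_{i\in J}\big([x,J\setminus\{i\}]+[x+e(i),J\setminus\{i\}]\big).$$
The faces of the first kind contribute $\kappa\Theta c^q$, and those of the second kind contribute $\Theta\kappa c^q$. Here we use $\iota_i^2=0$, and the fact that a cube of the relevant degree outside $\mathcal C$ would contribute a monomial with an exponent above $K$. With (4) this gives
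$$\Theta\delta c^q=\kappa\Theta c^q+\Theta\delta c^{q-1}.$$
Add these identities. Since $\delta c^{t-1}\equiv0$, we obtain $F=\kappa\sum_{q<t}\Theta c^q$. So $f=\kappa F$ is zero in the quotient module. No exponent of $f$ exceeds $K$, and hence $f=0$. $\square$

## 4 The algorithm

Take $t=n-1-d$, so that $1\le t\le d+1$, and let $N$ be the number of rays. Constants may depend on the rays. They depend on $K$ only where this is indicated.

**Lemma 4.1** *Let $v\in H$, $\eta>0$ and $P_v(\xi)=v-\eta\sum_i\xi_iu_i$. Within $C_K(1+\eta/\varepsilon)^{t-1}\log(2+\eta/\varepsilon)$ trials we either end the search or find a chain labelling such that $\|p^*-P_v(y)\|>\gamma\eta/4$ for every blocked $y$.*

**Proof.** Let $M$ be the least power of 2 exceeding $C'_K(1+\eta/\varepsilon)$, with $C'_K$ large. Subdivide the cubes of $\mathcal C$ by the Freudenthal triangulation with grid size $1/M$, and give a grid point $\xi$ the label of $P_v(\xi)$. Send a simplex to its set of labels if these are distinct, and to zero otherwise. This map commutes with boundaries. On cubes of dimension below $t$ we try all grid points and let $\lambda$ be this map.

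For a $t$-dimensional cube $\sigma$ we keep a list of the sets of $t+1$ labels found on simplices in $\sigma$. If $\lambda\partial\sigma$ is a sum of boundaries of listed sets, we let $\lambda\sigma$ be the sum of those sets.

If it is not, we cut $\sigma$ into $2^t$ equal cubes and try the grid points on their boundaries. These boundaries add up to $\partial\sigma$, so the image of one of them is also not such a sum. We repeat this inside that cube, down to a single simplex. The labels of this simplex form a new set for the list. One descent costs $O(M^{t-1}\log M)$ trials, and there are at most $2^N$ descents. This defines $\lambda$ at the stated cost.

Suppose the search has not ended and $y$ is blocked by $[x,J]$ and $T$. Some simplex in $[x,J]$ carries the labels $T$, and its vertices have been tried. Let $\xi$ be one of them, and put
$$z=z(P_v(\xi)),\qquad \mu=\max_iu_i\cdot z,\qquad w_i=\mu-u_i\cdot z\ge0 .$$
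Then $\mu\ge\gamma\|z\|>\gamma\varepsilon$ by (2). We have $w_i\le C\eta/M$ for $i\in T$, $y_i\le\xi_i$ for $i\notin T$, and $\deg(y-\xi)\ge1$. Therefore
$$(P_v(y)-P_v(\xi))\cdot z=-\eta\mu\deg(y-\xi)+\eta\sum_iw_i(y_i-\xi_i)\le-\eta\mu/2$$
by the choice of $M$. If $\|p^*-P_v(y)\|\le\gamma\eta/4$, then $(p^*-P_v(\xi))\cdot z\le-\eta\mu/4$, contradicting (3). $\square$

**Lemma 4.2** *There are constants $0<c_1\le1\le C_1$, independent of $K$, with the following property. Given a ball in $H$ of radius $c_1K\eta$, at most $C_1$ applications of Lemma 4.1 either end the search or yield at most $C_1K^d$ balls of radius $\eta$, one of which contains $p^*$ if the given ball does.*

**Proof.** Let $v_0$ be the centre. Apply Lemma 4.1 to each $v$ in a $\gamma\eta/4$-net of the ball of radius $N\eta$ around $v_0$. Say that a pair $(v,y)$ *represents* $p$ if $\|p-P_v(y)\|\le\gamma\eta/4$. Retain a point of the given ball if all pairs representing it are free. If $p^*$ lies in the ball, it is retained.

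The rays have a strictly positive convex combination equal to zero, and $\xi\mapsto(\deg\xi,\sum_i\xi_iu_i)$ maps onto $\mathbb R\times E$. So, for small $c_1$ and any $p$ in the ball, the set
$$\{\xi\ge0\mid\deg\xi=K,\ P_{v_0}(\xi)=p\}$$
contains a ball of dimension $N-n-1$ and radius $cK$. Round its points to integer vectors of degree $K$, changing each coordinate by less than 1. This shows that $p$ is represented by at least $c'K^{N-n-1}$ pairs.

Points at distance at least $\eta$ have no pair in common. By Lemma 3.1 there are at most $CK^{N-t-2}$ free pairs. Hence a maximal $\eta$-separated set of retained points has at most $C_1K^{n-1-t}=C_1K^d$ elements. Take these as centres. $\square$

Choose $K$ so large that $k=c_1K\ge2$. The algorithm has the following steps.

**Step 0.** Start with a list consisting of the ball of radius $\rho=1$ around $\bar p$.

**Step 1.** If $\rho\le\varepsilon/2$, go to Step 2. Otherwise replace every ball on the list by the balls of Lemma 4.2 with $\eta=\rho/k$, set $\rho=\eta$, and repeat Step 1.

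**Step 2.** Try one point of $S^n$ in each listed ball that meets $S^n$.

**Proof of Theorem 2.1 a).** Some listed ball always contains $p^*$, so the search ends in Step 2 at the latest. After $i$ rounds there are at most $(C_1K^d)^i$ balls, of radius $k^{-i}$. As $t-1\le d$, the next round, or Step 2, costs at most
$$C_K\,(C_1c_1^{-d})^i\,\varepsilon^{-d}\log(1/\varepsilon)$$
trials. There are at most $1+\log(2/\varepsilon)/\log k$ rounds. The resulting exponent is at most $d+\log(C_1c_1^{-d})/\log k$, which tends to $d$ as $K\to\infty$. $\square$

## 5 A zero set that evades the trials

Hirsch, Papadimitriou and Vavasis (1989) let a single zero point flee from the algorithm. We need a whole family of zero points, each of which moves far only if many trials have been made nearby. The random placement below follows an idea used by Gromov and Guth (2012). The use of finite homotopy groups to bound Lipschitz constants follows Chambers, Dotterrer, Manin and Weinberger (2018).

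Fix integers $m\ge2$ with $m\ne3$, $K\ge4$ and $2\le B\le K^{m-1}$, and fix $0<\beta\le1/(2K)$. Constants in this section may depend on these numbers, but not on the large integer $L$. Put $\rho_h=2^LK^h$ and $r_h=\beta\rho_h$, so that
$$B^hr_h^{1-m}\le C2^{-L}. \tag{5}$$

Let $\mathcal T$ be the complete $B$-ary tree with leaves at height 0 and root at height $L$. The edge above a node of height $h$ has length $\rho_h$ and is divided into unit intervals. A *box* in $\mathcal T\times\mathbb R^m$ is the product of such an interval and a unit cube centred at an integer point. Faces of boxes are called *cells*. Let $\Sigma$ be the unit sphere in $\mathbb R^m$.

**Proposition 5.1** *Suppose a deterministic player names fewer than $B^L$ boxes in turn, and after each one we must fix a map $G$ from that box to $\Sigma$. For large $L$ we can answer so that in the end*

*1) $G$ is well defined and $C$-Lipschitz on the union of the named boxes;*

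*2) there is a leaf $v^*$ whose edge carries no named box;*

*3) $G(\xi,w)=w/\|w\|$ at all points of named boxes with $\|w\|\ge2\beta\min\{\rho_L,\ K^2\max(\rho_0,\operatorname{dist}(\xi,v^*))\}$.*

We shall move the graph of a function $\psi:\mathcal T\to\mathbb R^m$ away from the named boxes, and then derive $G$ from $w-\psi(\xi)$.

**The moves.** Perturb every nonzero point of $\mathbb Z^m$ by less than $1/4$, so that all the new coordinates are algebraically independent. Let $\Omega$ consist of these points and the origin, and let $\Omega_h$ be its points of norm at most $r_h$.

Initially all nodes are *living* and $\psi=0$. The function $\psi$ is linear on each edge. At a dead node it has the same value as at the nearest living ancestor. A box on an edge with two living ends has these ends as its *controllers*. Any other box has one controller, the nearest living ancestor.

A *move* at a living node $v$ of height $h$ has a target $b\in\Omega_h$, takes one unit of time, and is of one of two kinds.

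- In a *step*, $\psi(v)$ moves linearly to $b$.
- In a *merger*, both $\psi(v)$ and $\psi(v')$ move linearly to $b$, where $v'$ is a living child of $v$ without living children. Then $v'$ dies.

The slope of $\psi$ never exceeds $2K\beta\le1$. The *load* of $v$ is the number of named boxes below $v$ or on the edge above $v$. Moves are made by two rules.

**Rule 1.** When a new box is named, each of its controllers makes a step. Then each living node of height $h$ with load $B^h$ is removed by mergers, together with its living descendants, from the lowest upward.

**Rule 2.** Before a move at $v$, a living neighbour $v'$ first makes a step if $v$ has made $2B+2$ moves since the last move at $v'$, or since the start if there was none. This rule also applies to that step.

The recursion in Rule 2 proceeds away from $v$, so it stops.

**Lemma 5.1** *A node of height $h$ makes at most $4B^h$ moves, and some leaf $v^*$ stays alive.*

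**Proof.** Rule 1 causes at most $2B^h$ moves at such a node. Each step caused by Rule 2 is charged to $2B+2$ moves of a neighbour. Let $\mu$ be the largest ratio, over all nodes, of the number of moves to $B^h$. Then $\mu\le2+\mu(B+1)/(2B+2)$, so $\mu\le4$.

A maximal dead node of height $h$ has $B^h$ leaves and load at least $B^h$. Hence fewer than $B^L$ leaves die. $\square$

**The targets.** For a box $q$ with centre $(\xi_q,w_q)$ put
$$f_q=(1+\|w_q-\psi(\xi_q)\|)^{1-m}.$$
A move *concerns* $q$ if it assigns its target to a controller of $q$. It *hits* $q$ if, in addition, the graph of $\psi$ meets $q$ during the move. For $b$ uniform in $\Omega_h$ we have
$$\mathbb E\,(1+\|w-\theta b\|)^{1-m}\le Cr_h^{1-m}\qquad(w\in\mathbb R^m,\ 1/2\le\theta\le1), \tag{6}$$
$$\Pr(\text{the move hits }q)\le Cf_q. \tag{7}$$

Inequality (6) follows by comparison with an integral. For (7), put $\Delta=\|w_q-\psi(\xi_q)\|$. We may assume $\Delta>2m$. A hit requires $\psi(\xi_q)$ to come within $m$ of $w_q$. This forces $\Delta\le2r_h+m$, and it forces $b$ to lie within $Cr_h/\Delta$ of a fixed line. At most a fraction $C\Delta^{1-m}$ of $\Omega_h$ does so.

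A controller has *seen* a box if it has made a move since the box was named. A box is *settled* if all its controllers have seen it. A box becomes settled under Rule 1 and then stays settled.

For a controller $v$ of $q$, let $f_q^v$ be the mean of $f_q$ when the value of $\psi$ at the other controller is drawn uniformly from that node's set of targets. If there is no other controller, put $f_q^v=f_q$. We maintain two conditions.

(A) For each living $v$, the sum of $f_q^v$ over the boxes that $v$ controls and has seen is at most $2^{-L/2}$.

(B) For each edge with two living ends, the sum of $f_q$ over its settled boxes is at most $2^{-L/4}$.

Both hold initially, and naming a box does not affect them. For large $L$ they imply that the graph at rest misses every settled box. Call a target *admissible* if the move hits no box that is already settled and preserves (A) and (B).

**Lemma 5.2** *For large $L$, at least half of the targets of each move are admissible.*

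**Proof.** Draw the target of a move at $v$ uniformly. By (A) and (B), the sum of $f_q$ over the settled boxes concerned is at most $C2^{-L/4}$. By (7), the same bound holds for the probability of a hit.

After the move, $v$ controls at most $B^h$ named boxes. For each of them, one controller has weight at least $1/2$ in $\psi(\xi_q)$. By (6) and (5), the new sum in (A) for $v$ has mean at most $C2^{-L}$. The sums in (A) for the other living nodes do not change.

On an edge from $v$ to a living node $v'$, the boxes settled after the move are those that $v'$ has seen. The new sum in (B) therefore has mean $\sum_q f_q^{v'}\le2^{-L/2}$.

By Markov's inequality, the total probability of failure is at most $C2^{-L/4}$. $\square$

**Lemma 5.3** *Admissible targets can be chosen so that every box, named or not, is hit by at most $C$ moves.*

**Proof.** Draw each target uniformly among the admissible ones. Fix a box $q$, number the moves that concern it $1,2,\dots$, and put $n_0=2B+3$. Let $i>n_0$. Just before move $i$, the value of $\psi$ at each controller of $q$ is one of the preceding $n_0$ targets. For two controllers this follows from Rule 2. For one controller it is the last target.

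Condition on the history just before target $i-n_0$ is drawn, and let $h$ be the height of that move. The moves numbered from $i-n_0$ to $i$ have heights between $h-1$ and $h'=h+n_0$. By Lemma 5.2, the joint law of the $n_0$ preceding targets is at most a constant times that of independent uniform points of $\Omega_{h'}$.

Sum over the possible choices of the one or two targets that determine $\psi(\xi_q)$, and apply (6) and (7). This shows that move $i$ exists and hits $q$ with conditional probability at most $Cr_{h'}^{1-m}$. By Lemma 5.1 it can exist only if $i\le8B^{h'}$. By (5), the probability is therefore at most $C2^{-L}/i$.

If $q$ is hit more than $n_0+k(n_0+1)$ times, then $k$ of the hits have indices above $n_0$ and more than $n_0$ apart. By successive conditioning, this has probability at most $(CL2^{-L})^k$. Only $C^L$ boxes can ever be hit, because $\|\psi\|\le r_L$. For a sufficiently large constant $k$, the union bound is below 1. $\square$

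**Proof of Proposition 5.1.** Let $\psi_\tau$ be the function at time $\tau$, and put $\Phi(\xi,w,\tau)=w-\psi_\tau(\xi)$.

*General position.* By algebraic independence, the convex hull of $k\le3$ rational convex combinations of points of $\Omega$ contains no point with $k$ coordinates in $\mathbb Z+1/2$. Also, a triangle with distinct vertices in $\Omega$ projects injectively on each coordinate plane. Over one edge and during one move, $\psi$ stays in the triangle spanned by the two end values and the target, and it passes each interior point at most once.

It follows that the moving graph misses all cells of dimension at most $m-2$, and that the graph at rest misses all cells of dimension $m-1$. Moreover, for an $(m-1)$-cell $\sigma$, each move gives $\Phi$ at most one zero on $\sigma\times[\tau,\tau+1]$, of index $\pm1$.

*A continuous answer.* For a face $\sigma$ of a settled box, let $\tau_\sigma$ be the least integer time from which the graph never meets $\sigma$. This number is known when the box is settled. The set
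$$Y_\sigma=\bigcup_{\sigma'\subset\sigma}\sigma'\times[\tau_{\sigma'},\tau_\sigma],$$
with the union over all faces, deformation retracts onto $\sigma\times\{\tau_\sigma\}$. So it is contractible, and $\Phi$ has no zero on it.

By induction on dimension, choose continuous maps $\sigma\to Y_\sigma$ that agree on common faces, taking $x\mapsto(x,0)$ when $\tau_\sigma=0$. Compose them with $\Phi/\|\Phi\|$ to obtain a map $G^0$ into $\Sigma$. On cells with $\tau_\sigma=0$, which include all cells of dimension at most $m-2$, it equals $w/\|w\|$.

On an $(m-1)$-cell, the homotopy class of $G^0$ relative to the boundary differs from that of $w/\|w\|$ by the degree of $\Phi$ on $\sigma\times[0,\tau_\sigma]$. Under Lemma 5.3 this degree is bounded by a constant.

*A Lipschitz answer.* Keep $G^0$ on the cells with $\tau_\sigma=0$, where $\|w\|\ge1/2$. Treat the other new faces in order of dimension. On each, first extend the homotopy already made on its boundary. Then deform the map, relative to the boundary, to one whose Lipschitz constant is within 1 of the infimum in its class. This defines $G$, and it never changes an earlier answer.

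On $(m-1)$-cells the Lipschitz constants are bounded, since one can insert a map of bounded degree into $w/\|w\|$. The remaining cells have dimension $m$ or $m+1$. Because $m\ne3$, the groups $\pi_m(\Sigma)$ and $\pi_{m+1}(\Sigma)$ are finite, see Serre (1951).

Consider boundary maps of such a cell with a given Lipschitz bound. By the Arzelà–Ascoli theorem, each lies within $1/2$ of one of finitely many fixed Lipschitz maps. Each fixed map has finitely many classes of extensions, and we fix a Lipschitz representative of each class. Insert the normalized linear homotopy to the fixed map in a collar of the boundary. Every class of extensions then has a representative with bounded Lipschitz constant. Applying this twice gives a uniform bound on every named box.

Two points at distance below 1 in the maximum metric lie in boxes that intersect, and some common point of these boxes is within the same distance of both. This proves 1). Statement 2) follows from Lemma 5.1, since a living leaf has load zero.

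Finally, all ancestors of $v^*$ stay alive, and the ancestor of height $h\ge1$ is at distance at least $\rho_{h-1}$ from $v^*$. Below that ancestor $\|\psi\|\le r_h$, and on the edge above it $\|\psi\|\le r_{h+1}$. So $\|\psi_\tau(\xi)\|$ is always at most half the bound in 3). For large $L$, the graph never meets a box containing a point as in 3), and there $G=w/\|w\|$. $\square$

## 6 The lower bound

We first show that a ray system cannot detect a small component transverse to a generic subspace.

**Lemma 6.1** *Let $1\le m<n$. There are an orthogonal decomposition $E=V\oplus W$ with $\dim W=m$, a number $\alpha\in(0,1/2]$, and linear maps $D(a):V\to W$ that are Lipschitz in $a\in W$, such that*
$$\Gamma(a,\zeta)=a+\zeta+D(a)\zeta$$
*has the following properties for $\zeta\in V$ with $\|\zeta\|\le\alpha$. We have $\|D(a)\zeta\|\le\|a\|/2$. If $\|a\|=1$, then $(u_i-u_k)\cdot\Gamma(a,\zeta)$ and $(u_i-u_k)\cdot a$ have the same sign, possibly zero, for all $i$ and $k$.*

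**Proof.** Consider the hyperplanes $(u_i-u_k)^\perp$ in $E$. Choose $W$ generic, so that every intersection $F$ of them satisfies $F\cap W=\{0\}$ or $F+W=E$. Cover the unit sphere of $W$ by the interiors of finitely many closed caps, each meeting only those hyperplanes that pass through its centre.

For cap $l$, let $F_l$ be the intersection of these hyperplanes, or $E$ if there are none. Then $F_l+W=E$, so there is a linear map $D_l:V\to W$ with $\zeta+D_l\zeta\in F_l$. Take a Lipschitz partition of unity $\phi_l$ subordinate to the caps. Put $D(a)=\sum_l\phi_l(a)D_l$ on the sphere, and extend it positively homogeneously with degree one.

Fix a hyperplane and a unit vector $a$. If the hyperplane passes through the centres of all caps with $\phi_l(a)>0$, then it contains $\Gamma(a,\zeta)-a$. Otherwise $a$ is at least a fixed positive distance from it. In both cases the sign is preserved for small $\alpha$. $\square$

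**Proof of Theorem 2.1 b).** Take $(j,m)=(d,n-d)$ if $n\ge6$, and $(j,m)=(1,2)$ if $n\le5$. Then $m\ne3$, $j\le m-1$ and $j\le n-m$. Take $V$, $W$ and $\alpha$ from Lemma 6.1, and identify $W$ with $\mathbb R^m$. Fix an even $K\ge4$, and use Section 5 with $B=(K/2)^j$ and $\beta=\alpha/(16K^2)$.

*Mapping $V$ to the tree.* Give each node of height $h$ two concentric cubes in $V$, an inner one of half-width $\rho_h$ and an outer one of half-width $2\rho_h$. Centre those of the root at $0$. An inner cube is tiled by $(K/2)^{n-m}\ge B$ cubes of half-width $2\rho_{h-1}$. We take $B$ of these as the outer cubes of the children.

Define $\pi:V\to\mathcal T$ as follows. The shell between the two cubes of a node $v$ other than the root is mapped to the edge above $v$, according to the maximum-norm distance from the inner cube. Points of the inner cube of $v$ outside its children's outer cubes are mapped to $v$. All remaining points are mapped to the root. The map $\pi$ is 1-Lipschitz.

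*The answers.* Put $R=(2\sqrt n+4)\rho_L$ and $M=3(n+1)R$. Write $x=M(p-\bar p)=s+w$, with $s\in V$ and $w\in W$. For $k=1,2$, let $\theta_k(x)$ rise linearly from 0 to 1 as $\|x\|$ goes from $kR$ to $(k+1)R$, and be constant elsewhere. The economy will be given by
$$g(x)=(1-\theta_2)\,\Gamma\big(\hat G(x),\,(1-\theta_1)\zeta^*+\theta_1\zeta^0\big)+\theta_2\frac{x}{\|x\|},$$
$$z(p)=-\frac cM\big(g(x)-(p\cdot g(x))\,e\big),$$
where
$$\zeta^*=\frac{\alpha(s-s^*)}{\max(1,\|s-s^*\|)},\qquad \zeta^0=\frac{\alpha s}{\max(1,\|s\|)}.$$
The point $s^*\in V$, the map $\hat G$ into the unit ball of $W$, and the constant $c>0$ are still to be chosen.

Let an algorithm make fewer than $B^L$ trials. For a trial at $x$ we name a box containing $(\pi(s),w)$ and set $\hat G(x)=G(\pi(s),w)$, which is a unit vector. This value determines the label, whatever $s^*$ will be. For $\|x\|\le2R$ that follows from Lemma 6.1, and for $\|x\|\ge2R$ the formula does not involve $s^*$. We return this label and do not end the search.

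*Completing the economy.* Let $s^*$ be the centre of the cubes of the leaf $v^*$ in Proposition 5.1. Every trial point has $\|s-s^*\|\ge\max(\rho_0,\operatorname{dist}(\pi(s),v^*))$. So $\hat G=w/\|w\|$ at trial points with $\|w\|\ge\alpha\|s-s^*\|/8$ or $\|w\|\ge2r_L$. On the set
$$U=\{x\mid \|w\|\ge\alpha\|s-s^*\|/4\ \text{ or }\ \|w\|\ge3r_L\ \text{ or }\ \|s-s^*\|\le1\}$$
put $\hat G(x)=w/\max(1,\|w\|)$. For large $L$, this formula also holds at all trial points within distance 1 of $U$. Hence $\hat G$ is $C$-Lipschitz where it has been defined. Extend it to $E$ by Kirszbraun's theorem and project on the unit ball. Then $g$ is bounded and Lipschitz, uniformly in $L$. So $z$ is 1-Lipschitz for some $c$ independent of $L$.

*Stability.* Let $\Gamma_W$ denote the $W$-component of $\Gamma(\hat G(x),\zeta)$. It has norm at most $3/2$, and on $U$ we have $\Gamma_W\cdot w\ge\|\hat G\|\|w\|/2$. Consequently, for $x\ne s^*$,
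$$\Gamma(\hat G,\zeta^*)\cdot(x-s^*)=\zeta^*\cdot(s-s^*)+\Gamma_W\cdot w>0.$$
Indeed, on $U$ both terms are nonnegative and one is positive. Outside $U$ the sum is at least $\alpha\|s-s^*\|-\tfrac32\|w\|>0$.

For $\|x\|\ge R$ we also have, since $\|s^*\|\le\sqrt n\rho_L$,
$$\Gamma(\hat G,\zeta^0)\cdot(x-s^*)\ge\alpha(\|s\|-1-\|s^*\|)+\tfrac12\|w\|-6r_L\ge\tfrac12\alpha\|x\|. \tag{8}$$
The last bound holds for $(x/\|x\|)\cdot(x-s^*)$ as well. The map $\Gamma$ is affine in $\zeta$, so $g(x)\cdot(x-s^*)>0$ for all $x\neq s^*$. Also $g(s^*)=0$. Thus $p^*=\bar p+s^*/M$ is a zero point of $z$, and (1) holds strictly at all other prices.

Walras' law holds by construction. If $p_i=0$, then $\|x\|\ge3R$, and $z_i(p)$ is a positive multiple of $(p-\bar p)\cdot(p-e(i))=\|p\|^2$. Hence $z\in\mathcal Z$.

*Counting.* At a trial point, $\|g\|\ge1/2$ if $\|x\|\le2R$, and $\|g\|\ge\alpha/4$ otherwise by (8). Since $M$ is a constant times $(2K)^L$, every trial point has $\|z\|\ge c'(2K)^{-L}$. All our answers are therefore correct for $z$ when $\varepsilon<c'(2K)^{-L}$, and then $Q(\varepsilon)\ge(K/2)^{jL}$. Taking the largest such $L$ gives
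$$\liminf_{\varepsilon\to0}\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}\ge j\,\frac{\log(K/2)}{\log(2K)}.$$
Let $K\to\infty$. $\square$

For $n=5$ the exponent 2 would require $m=3$. The Lipschitz estimate in Proposition 5.1 then breaks down, because the third homotopy group of the 2-sphere is infinite. We leave this case open, as well as the exponent for randomized algorithms.

## REFERENCES

- I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang (2025), "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432.
- A. Anikin, A. Gornov, T. Zarodnyuk and A. Gasnikov (2026), "Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity", arXiv:2609.37444.
- K.J. Arrow, H.D. Block and L. Hurwicz (1959), "On the stability of the competitive equilibrium, II", *Econometrica* 27, pp. 82-109.
- A. Basu, P. Kerger and M. Molinaro (2025), "Tight lower bounds for binary first-order oracles for convex optimization", arXiv:2511.02082.
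- G.R. Chambers, D. Dotterrer, F. Manin and S. Weinberger (2018), "Quantitative null-cobordism", *Journal of the American Mathematical Society* 31, pp. 1165-1203.
- X. Chen and X. Deng (2008), "Matching algorithmic bounds for finding a Brouwer fixed point", *Journal of the ACM* 55, article 13.
- T.M. Doup, G. van der Laan and A.J.J. Talman (1987), "The $(2^{n+1}-2)$-ray algorithm: a new simplicial algorithm to compute economic equilibria", *Mathematical Programming* 39, pp. 241-252.
- D. Eisenbud (1995), *Commutative Algebra with a View Toward Algebraic Geometry*, Springer-Verlag, New York.
- M. Gromov and L. Guth (2012), "Generalizations of the Kolmogorov-Barzdin embedding estimates", *Duke Mathematical Journal* 161, pp. 2549-2603.
- M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis (1989), "Exponential lower bounds for finding Brouwer fixed points", *Journal of Complexity* 5, pp. 379-416.
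- R.A.M.G. Joosten and A.J.J. Talman (1993), "A simplicial variable dimension restart algorithm to find economic equilibria on the unit simplex using $n(n+1)$ rays", Working paper 93-013, MERIT, Maastricht.
- G. van der Laan and A.J.J. Talman (1979), "A restart algorithm for computing fixed points without an extra dimension", *Mathematical Programming* 17, pp. 74-84.
- S. Magnússon, C. Enyioha, N. Li, C. Fischione and V. Tarokh (2018), "Convergence of limited communication gradient methods", *IEEE Transactions on Automatic Control* 63, pp. 1356-1371.
- H. Scarf (1967), "The approximation of fixed points of a continuous mapping", *SIAM Journal on Applied Mathematics* 15, pp. 1328-1343.
- J.-P. Serre (1951), "Homologie singulière des espaces fibrés", *Annals of Mathematics* 54, pp. 425-505.
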